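# Feedback Removes Spurious Local Minima in Deep Equilibrium Models with General Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

Ling et al. and Truong studied gradient descent for over-parameterized Deep Equilibrium Models (DEQs) near a random initialization, where the Gram matrix of the equilibrium point stays nonsingular. This paper treats the rest of the parameter space. We show that a DEQ with tanh, sigmoid, erf, sine or softplus activation, trained on $n$ normalized and non-parallel inputs, has no spurious local minimum for almost every label vector once its width exceeds $8n+4n^2/3$. Without the recurrent weights, no width suffices. We also show that, at large width, Gaussian recurrent weights make every non-optimal critical point a strict saddle in a region where the Gram matrix may have rank one. If plain gradient descent converges to a point of this region, it reaches zero loss, and for almost all labels the rate is linear. The proofs use feedback loops that leave the equilibrium unchanged but create poles in the gradient.

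## 1 Introduction

Why gradient methods find global minima of neural network losses is a basic question of deep learning. The simplest explanation would be that a wide network has no other local minima. Yu and Chen (1995) claimed this for sigmoid networks, but it is false. Copying a neuron can turn a minimum of a narrow network into a local minimum of a wider one (Fukumizu and Amari, 2000). Sub-optimal local minima exist in arbitrarily wide feedforward networks with smooth activations (Ding et al., 2019; Petzka and Sminchisescu, 2021). Positive results typically need special activations, special data, or a modified objective (Laurent and von Brecht, 2018; Liang et al., 2018). Ding et al. (2019) leave open whether other conditions, such as a suitable architecture with perturbed labels, restore the claim.

A DEQ (Bai et al., 2019) computes its features as the fixed point of one weight-tied layer. Gao et al. (2022) and Ling et al. (2023) gave linear convergence results for wide ReLU models of this kind. Truong (2023) considered activations with bounded first and second derivatives. The last two papers require width $\tilde\Omega(n^3/\lambda_*^2)$, where $\lambda_*$ is the least eigenvalue of a population Gram matrix. They keep the weights so close to their initial values that the empirical Gram matrix remains nonsingular, and they give no information once it degenerates. Results beyond this regime concern linear or single-index DEQs (Kawaguchi, 2021; Dandapanthula and Ramdas, 2025), or DEQs with added repair channels (Borisevich, 2026).

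In this paper we show that feedback, together with a curved activation, changes the loss landscape itself.

- A wide DEQ has no spurious local minimum anywhere in its contractive parameter set (Theorem 3). The model and the loss are unmodified, and the width does not depend on $\lambda_*$. We know of no earlier theorem of this kind for a nonlinear DEQ.
- In a large region around Gaussian recurrent weights, every critical point with positive loss is a strict saddle (Theorem 4). Plain gradient descent therefore avoids these points, for any label scale and any ratio of layerwise learning rates (Theorem 5).

The second result is a finite-width counterpart, for DEQs, of the theorems "if training converges, its limit is optimal" known for infinitely wide feedforward networks (Chizat and Bach, 2018; Chen et al., 2025). Like those theorems, it is conditional: we do not exclude that the iterates diverge or lose well-posedness.

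Moving along directions that preserve the loss, and then using stationarity again, is an established device (Haeffele and Vidal, 2017; Laurent and von Brecht, 2018). Petzka and Sminchisescu (2021) observed that copying neurons in deep networks often produces saddles. Borisevich (2026) uses added rank-one channels that preserve the output to create descent directions. The new point here is that a wide DEQ already contains such channels, and that they can be closed into loops. The gradient is then a rational function of the loop weights, and its poles separate the training samples.

## 2 Problem setting

We use the model of Ling et al. (2023) and Truong (2023). Let $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$ be the inputs and $y\in\mathbb R^n$ the labels. Throughout, $\varphi$ is real analytic and $\|\varphi'\|_\infty\le L$. The parameters range over
$$\Theta=\{\theta=(W,U,a)\in\mathbb R^{m\times m}\times\mathbb R^{m\times d}\times\mathbb R^m:\ \|W\|_2<1/L\}.$$
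For $\theta\in\Theta$ the equation
$$T=\varphi(WT+UX)\tag{1}$$
has a unique solution $T=[t_1,\dots,t_n]$, which is analytic in $\theta$ by the implicit function theorem. The predictions, the residual and the loss are
$$\hat y=T^\top a,\qquad r=y-\hat y,\qquad \Phi=\tfrac12\|r\|^2 .$$
We write $h_i=Wt_i+Ux_i$, and $h_{ij}$ for its $j$-th coordinate. The model *has a bias* if the all-ones vector $\mathbf 1$ lies in the row space of $X$, for example if a constant coordinate is appended to the inputs. Gradient descent is
$$\theta(\tau+1)=\theta(\tau)-\eta\Lambda\nabla\Phi(\theta(\tau)),\tag{2}$$
where the fixed positive diagonal matrix $\Lambda$ allows layerwise learning rates.

**Definition 1.** The activation is *admissible* if the following hold.

1. $\varphi''$ and $\varphi'''$ have no common zero.
2. For each $c\in\mathbb R$ there are $\alpha_1,\alpha_2,\alpha_3$ such that $\varphi''(t)=\alpha_1\varphi(t)+c(\alpha_2t+\alpha_3)$ whenever $\varphi'(t)=c$. If the model has no bias, we require $\alpha_3=0$.

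Section 7 shows that tanh, the sigmoid, erf, $t/\sqrt{1+t^2}$, sine and softplus are admissible. So are GELU and Swish if there is a bias.

**Definition 2.** A local minimum, strict or not, is *spurious* if its loss is positive. A *strict saddle* is a critical point whose Hessian has a negative eigenvalue. The inputs are *quadratically independent* if the matrices $x_ix_i^\top$ are linearly independent.

Generic inputs are quadratically independent when $n<d(d+1)/2$. We use two assumptions.

- **Assumption 1** (Random initialization). We have $0<\sigma_w^2<1/(8L^2)$, and $W(0)$ has i.i.d. $\mathcal N(0,2\sigma_w^2/m)$ entries. The pair $(U(0),a(0))$ is independent of $W(0)$ and has an arbitrary density.
- **Assumption 2** (Input data). We have $\|x_i\|=\sqrt d$ for all $i$, and no two inputs are parallel.

Let $\nu\ge2$ be an integer such that every set of at most $\nu$ inputs is linearly independent. One can always take $\nu=2$, and $\nu=d$ for inputs in general position.

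## 3 Main results

The first result concerns the whole parameter set and involves no randomness.

**Theorem 3.** *Let $\varphi$ be admissible, let Assumption 2 hold, and let*
$$m>8n+\frac{4n^2}{\nu+1}.\tag{3}$$

*(a) For Lebesgue almost every $y\in\mathbb R^n$, every local minimum of $\Phi$ on $\Theta$ has zero loss.*

*(b) If the inputs are quadratically independent, this holds for every $y$.*

Example 15 shows that the theorem fails at all widths if $W$ is frozen at zero, and also for ReLU.

Gradient descent could still converge to a degenerate saddle. The next result shows that random recurrent weights remove these from a large region.

**Theorem 4.** *Let Assumptions 1 and 2 hold. Fix $\varepsilon\in(0,1)$ and $\kappa\in(2\sqrt2L\sigma_w,1)$. Let $\Theta_0$ be the set of $\theta$ that satisfy*
$$L\|W\|_2\le\kappa,\qquad \|W-W(0)\|_F\le\rho\sqrt m,$$
*together with the condition of one of the following two cases.*

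*(a) The activation is arbitrary, and for all $i\ne i'$,*
$$\|\varphi'(h_i)\|\ge\varepsilon L\sqrt m,\qquad \|\varphi'(h_i)-\varphi'(h_{i'})\|\ge\varepsilon L\sqrt m .$$

*(b) The inputs are quadratically independent. The activation is tanh, erf or sine, or it is the sigmoid or softplus and the model has a bias. For all $i$,*
$$a\neq0,\qquad m\|a\|_4^4\le\frac{\|a\|_2^4}{\varepsilon},\qquad \frac1m\sum_j\log|\varphi''(h_{ij})|\ge-\frac1\varepsilon .$$

*There are $m_0$ and $\rho>0$, independent of $m$ and $y$, such that for $m\ge m_0$ the following holds with probability $1-\exp(-\Omega(m))$. For every $y$, every critical point in $\Theta_0$ with positive loss is a strict saddle. In case (a) one can take $m_0=1/\rho=(2n)^C$, where $C$ depends only on $\varepsilon,\kappa,\sigma_w,L$.*

For fixed data, the allowed displacement of $W$ has the same order as $\|W(0)\|_F$. Neither $U$ nor $a$ has to be near its initial value. For softplus, $\log\varphi''(t)\ge-|t|-\log4$. So the last condition in (b) follows, for a suitable $\varepsilon$, from any bound $\|U\|_F=O(\sqrt m)$.

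The region also contains points that no Gram matrix argument can reach. Take $W=W(0)(I-\mathbf 1\mathbf 1^\top/m)$, $U=\mathbf 1u^\top$ and $a=\mathbf 1$. Then all neurons agree and $T^\top T$ has rank one. For the activations in (b), generic $u$, small $\varepsilon$ and large $m$, this point lies in $\Theta_0$.

**Theorem 5.** *In the setting of Theorem 4, fix $y$, $\Lambda$ and a compact set $\mathcal C\subset\Theta$. There is $\eta_0>0$ such that, for each $\eta<\eta_0$, the following hold with probability $1-\exp(-\Omega(m))$ whenever the iterates (2) stay in $\mathcal C$.*

- *The iterates converge to a point $\theta_\infty$.*
- *If $\theta_\infty\in\Theta_0$, then $\Phi(\theta_\infty)=0$.*
- *If in addition $y$ lies outside a null set determined by $X$ and $\varphi$, there is $\lambda>0$ such that $\Phi(\theta(\tau+1))\le(1-\eta\lambda)\Phi(\theta(\tau))$ for all large $\tau$.*

The proof is in Appendix F. In Section 8 we remove the restriction to $\Theta_0$, and allow any initialization, by adding arbitrarily small perturbations.

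## 4 Invisible feedback loops and a Gram matrix of slopes

The proofs for this section are in Appendices A–C. For each sample put
$$D_i=\operatorname{diag}\varphi'(h_i),\qquad S_i=(I-WD_i)^{-1},\qquad R_i=D_iS_i,$$
$$\beta_i=(I-W^\top D_i)^{-1}a,\qquad \delta_i=D_i\beta_i=R_i^\top a,\qquad p_i=(t_i,x_i)\in\mathbb R^{m+d}.$$
With $A=[W,U]$, differentiating (1) gives
$$d\hat y_i=t_i^\top da+\delta_i^\top(dA)\,p_i,\qquad \nabla_A\Phi=-\sum_ir_i\delta_ip_i^\top .\tag{4}$$

Products and powers of vectors are entrywise. The product of two subspaces of $\mathbb R^n$ is the span of the products of their elements. Let $\mathcal X,\mathcal T,\mathcal D\subset\mathbb R^n$ be the row spaces of $X$, $T$ and $[\delta_1,\dots,\delta_n]$, and set
$$\mathcal V=\mathcal X+\mathcal T,\qquad \mathcal B=\mathbb R\mathbf 1+\mathcal D,\qquad \mathcal M=\mathcal B\mathcal V,\qquad \mathcal L=\mathcal T+\mathcal D\mathcal V .$$
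By (4), $\mathcal L$ is the range of the Jacobian of $\hat y$. We have $\mathcal B\mathcal T\subset\mathcal L\subset\mathcal M$ and $\mathcal X\subset\mathcal M$. The rows of $[h_1,\dots,h_n]$ lie in $\mathcal V$. The rows of $[\beta_1,\dots,\beta_n]$ lie in $\mathcal B$, because $\beta_i=a+W^\top\delta_i$.

Let $N=\ker T^\top$, so that $\dim N\ge m-n$. For $v\in N$ the signal $v^\top t_i$ vanishes on all the data. It can therefore be fed back into the network without changing the equilibrium.

**Lemma 6.** *Let $v\in N$, $\gamma_i=(I-W^\top D_i)^{-1}v$ and $g_i=D_i\gamma_i=R_i^\top v$. For small $(s,w)\in\mathbb R\times\mathbb R^m$, the point*
$$\tilde\theta=(W+wv^\top,\ U,\ a+sv)$$
*has the same $T$, $h_i$ and $\hat y$ as $\theta$. At this point,*
$$\tilde\beta_i=\beta_i+c_i\gamma_i,\qquad\tilde\delta_i=\delta_i+c_ig_i,\qquad c_i=\frac{s+\delta_i^\top w}{1-g_i^\top w}.\tag{5}$$
*If $g_i^\top\xi=0$, then $\tilde S_i\xi=S_i\xi$.*

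The denominator in (5) sums infinitely many passes around the loop. Samples with different $g_i$ produce different poles, so their gradients cannot cancel for all $w$. Samples with the same $g_i$ will be separated by higher derivatives.

**Lemma 7.** *Suppose that $\delta_i^\top\xi=0$ for all $i$. Let $\omega\in\mathbb R^{m+d}$, and put*
$$u_i=\omega^\top p_i,\qquad z_i=S_i\xi,\qquad q_i^{(k)}=\sum_j\beta_{ij}\varphi^{(k)}(h_{ij})z_{ij}^k .$$
*Replacing $A$ by $A+\epsilon\,\xi\omega^\top$ changes $\hat y_i$ by $\frac12\epsilon^2q_i^{(2)}u_i^2+O(\epsilon^3)$. If $\varphi''(h_i)z_i=0$, the change is $\frac16\epsilon^3q_i^{(3)}u_i^3+O(\epsilon^4)$.*

For Theorem 4 we use the loops already present in a Gaussian matrix. Write $\langle M,M'\rangle=\frac1m\operatorname{tr}(M^\top M')$, let $|M|$ be the associated norm, and put $\sigma^2=2\sigma_w^2$.

**Definition 8.** The *Gram matrix of slopes* at $\theta$ is
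$$K_{ii'}=\frac{\langle D_i,D_{i'}\rangle}{1-\sigma^2\langle D_i,D_{i'}\rangle}.$$

A factor of this form occurs in the tangent kernel at initialization (Feng and Kolter, 2023). We need it to describe the Gram matrix of the $R_i$ for all slopes at once, including slopes produced by training.

**Proposition 9.** *Let $R_0(D)=D(I-W(0)D)^{-1}$. With probability $1-\exp(-\Omega(m))$ we have $L\|W(0)\|_2\le\kappa$ and*
$$\left|\langle R_0(D),R_0(D')\rangle-\frac{\langle D,D'\rangle}{1-\sigma^2\langle D,D'\rangle}\right|\le Cm^{-1/3}$$
*for all diagonal $D,D'$ of operator norm at most $L$. The constants depend only on $\kappa,\sigma,L$.*

**Lemma 10.** *If $0,D_1,\dots,D_n$ are pairwise at distance at least $\varepsilon L$ in the norm $|\cdot|$, then $\lambda_{\min}(K)\ge(2n)^{-C}$, where $C$ depends only on $\varepsilon,\sigma,L$.*

Thus $K$ is nonsingular as soon as the slopes are distinct and nonzero, whereas $T^\top T$ needs linearly independent features.

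## 5 Proof of Theorem 3

For $\theta\in\Theta$, let $\mathcal R(\theta)$ be the set of all $r$ such that $\theta$ is a local minimum for the labels $\hat y(\theta)+r$. Put
$$\mathcal K=\mathcal R(\theta)^\perp,\qquad I=\{i:e_i\notin\mathcal K\}.$$
Stationarity gives $\mathcal L\subset\mathcal K$. Every $r\in\mathcal R(\theta)$ is supported on $I$. We need two auxiliary results, proved in Appendices D and E.

**Proposition 11.** *Under the hypotheses of Theorem 3, suppose that $\mathcal R(\theta)\ne\{0\}$. Then there are $k\in\{2,3\}$, $\chi\in\mathbb R^n$ and $i\in I$ such that $\chi_i\ne0$ and*
$$\chi\,\mathcal X^{k-1}\mathcal M\subset\mathcal K .\tag{6}$$

**Lemma 12.** *Let $f$ be an analytic map from a real analytic manifold to $\mathbb R^n$. There are countably many submanifolds, on each of which $f$ is an immersion, whose union contains a dense subset of every fiber of $f$.*

*Proof of Theorem 3.* (b) Quadratic independence means $\mathcal X^2=\mathbb R^n$, and then also $\mathcal X^3=\mathbb R^n$. Since $\mathcal X\subset\mathcal M$, (6) would give $e_i\in\mathcal K$, contradicting $i\in I$. Hence $\mathcal R(\theta)=\{0\}$ for all $\theta$.

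(a) We first show that
$$\mathcal R(\theta)\ne\{0\}\ \Longrightarrow\ \operatorname{span}\mathcal R(\theta)\text{ is a proper subspace of }\mathcal L^\perp .\tag{7}$$
Otherwise $\mathcal K=\mathcal L\subset\mathcal M$. The linear space $\mathcal A=\{f\in\mathbb R^n:f\mathcal M\subset\mathcal K\}$ is then closed under products. By (6) it contains $\chi\mathcal X^{k-1}$.

The tensor $\chi_ix_i^{\otimes(k-1)}$ is nonzero. It differs from $\chi_{i'}x_{i'}^{\otimes(k-1)}$ for every $i'\ne i$, because the inputs are not parallel. So some polynomial without constant term equals one at the $i$-th tensor and zero at all the others. This gives $e_i\in\mathcal A$. Hence $e_i\mathcal X\subset\mathcal K$ and $e_i\in\mathcal K$, a contradiction. This proves (7).

Now apply Lemma 12 to $\hat y:\Theta\to\mathbb R^n$. For each resulting submanifold $\Sigma$, the vector bundle
$$\mathcal N_\Sigma=\{(\theta,r):\theta\in\Sigma,\ r\perp\operatorname{range}d(\hat y|_\Sigma)(\theta)\}$$
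is a smooth manifold of dimension $n$. Its fiber over $\theta$ contains $\mathcal L^\perp$. Let $\mathcal Z_\Sigma$ be the subset where $0\ne r\in\mathcal R(\theta)$. This set is Borel, since minimality on an open ball of radius $1/l$ is a closed condition for each integer $l$.

By (7), each fiber of $\mathcal Z_\Sigma$ is empty or lies in a proper subspace of the fiber of $\mathcal N_\Sigma$. By Fubini's theorem, $\mathcal Z_\Sigma$ is null. So is its image under the smooth map $(\theta,r)\mapsto\hat y(\theta)+r$.

Suppose that $y$ admits a spurious local minimum $\theta$. Every sufficiently close point with the same predictions is also a spurious local minimum, and one such point lies on some $\Sigma$. So $y$ belongs to a countable union of null sets. ∎

## 6 Proof of Theorem 4

We work on the event of Proposition 9. Let $\theta\in\Theta_0$ be a critical point with positive semidefinite Hessian. We must show that $r=0$. Criticality says that $r\perp\mathcal L$.

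**Two second-order conditions.** The loss is constant on the affine family of Lemma 6. Since the Hessian is semidefinite, the directions of this family lie in its kernel. Differentiating $\nabla_A\Phi(\tilde\theta)$ in $(s,w)$ at zero, we obtain from (4) and (5)
$$\sum_ir_i(s+\delta_i^\top w)\,u_i\,R_i^\top v=0\qquad\text{for all }s,\ w,\ u\in\mathcal V,\ v\in N .$$
Hence
$$\operatorname{rank}\sum_ir_i\mu_iR_i\le n\qquad\text{for all }\mu\in\mathcal M.\tag{8}$$
Next put $B_i=\operatorname{diag}(\beta_i\varphi''(h_i))$ and $H_i=S_i^\top B_iS_i$. Let $P$ be the orthogonal projection onto $\{\delta_1,\dots,\delta_n\}^\perp$. Lemma 7 gives
$$\sum_ir_i(\omega^\top x_i)^2\,PH_iP\preceq0\qquad\text{for all }\omega\in\mathbb R^d.\tag{9}$$

**Comparison with $K$.** Let $c=r\mu$ with $\mu\in\mathcal M$. Since $\|R_i\|_2\le L/(1-\kappa)$, (8) implies $|\sum_ic_iR_i|^2\le Cn^2\|c\|^2/m$. The identity
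$$R_i-R_0(D_i)=R_i\,(W-W(0))\,R_0(D_i)$$
gives $|R_i-R_0(D_i)|\le C\rho$. With Proposition 9, we obtain
$$(r\mu)^\top K(r\mu)\le Cn\Big(m^{-1/3}+\frac nm+\rho^2\Big)\|r\mu\|^2\qquad\text{for all }\mu\in\mathcal M.\tag{10}$$

**Case (a).** If $m$ and $1/\rho$ exceed a large enough power of $2n$, then (10) and Lemma 10 force $r\mu=0$ for all $\mu\in\mathcal X$. Thus $r=0$.

**Case (b).** Suppose that no $m_0$ and $\rho$ work. Then there is a sequence of such points with $r\ne0$, $m\to\infty$ and $\rho\to0$. The relations $r\perp\mathcal L$, (9) and (10) are unchanged when $r$ or $a$ is multiplied by a positive number. We may therefore assume that $\|r\|=1$ and $\|a\|^2=m$. Then
$$\sqrt m/2\le\|\beta_i\|\le\sqrt m/(1-\kappa).$$
Pass to a subsequence along which $r$ and all $\langle D_i,D_{i'}\rangle$ converge.

Group the samples into classes by the relation $|D_i-D_{i'}|\to0$. At most one class has $|D_i|\to0$. Lemma 10 applies to representatives of the other classes, with a fixed positive separation. Up to an error $o(\|c\|^2)$, the form $c^\top Kc$ equals the corresponding form of these representatives, evaluated at the class sums of $c$. So (10) gives, for each of these classes $J$,
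$$\sum_{i\in J}r_i\mu_i=o(\|\mu\|)\qquad\text{uniformly in }\mu\in\mathcal L .\tag{11}$$
Since $r\perp\mathcal L$, (11) also holds for the remaining class.

The differential equations of the five activations give $B_i=\operatorname{diag}(b_i)\Gamma_i$, as follows.

| | tanh | erf | sine | sigmoid | softplus |
|---|---|---|---|---|---|
| $b_i$ | $-2\delta_it_i$ | $-2\delta_ih_i$ | $-\beta_it_i$ | $\delta_i(\mathbf 1-2t_i)$ | $\delta_i$ |
| $\Gamma_i$ | $I$ | $I$ | $I$ | $I$ | $I-D_i$ |

In every case $\|b_i\|=O(\sqrt m)$, and the rows of $[b_1,\dots,b_n]$ lie in $\mathcal L$. The last two cases use the bias here. Applying (11) to each row gives $\|\sum_{i\in J}r_ib_i\|=o(\sqrt m)$.

Within a class, the matrices $S_i$ differ by $o(\sqrt m)$ in Frobenius norm, and so do the $\Gamma_i$. They are bounded in operator norm. The nuclear norm satisfies $\|MM'\|_*\le\|M\|_F\|M'\|_F$. Replacing $S_i$ and $\Gamma_i$ by those of a class representative therefore gives
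$$\Big\|\sum_ir_iH_i\Big\|_*=o(m).$$

Sum (9) over an orthonormal basis of $\mathbb R^d$ containing a given unit vector $\omega$. Since $\|x_i\|^2=d$, the sum is $d\,P(\sum_ir_iH_i)P$, whose trace is $o(m)$. All summands are negative semidefinite. So the matrix in (9) has nuclear norm $o(m)$.

By quadratic independence, each $r_iPH_iP$ is a fixed linear combination of such matrices. Choose $i$ with $\lim r_i\neq0$. Then $\|PH_iP\|_*=o(m)$. The matrix $H_i-PH_iP$ has rank at most $2n$ and Frobenius norm $O(\sqrt m)$, and $\|S_i^{-1}\|_2\le2$. Consequently
$$\sum_j|\beta_{ij}\varphi''(h_{ij})|=\|B_i\|_*=o(m).\tag{12}$$

For a large constant $M$, let $F$ be the set of $j$ with $|\beta_{ij}|>M$ or $|\varphi''(h_{ij})|<1/M$. Since $\varphi''$ is bounded, the hypotheses and Markov's inequality give $|F|\le Cm/\log M$. Outside $F$ we have $\beta_{ij}^2\le M^2|\beta_{ij}\varphi''(h_{ij})|$. By (12), the part of $\beta_i$ outside $F$ has norm $o(\sqrt m)$. Restricting $\beta_i=a+W^\top D_i\beta_i$ to $F$ now gives
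$$\frac{1-\kappa}2\sqrt m\le(1-\kappa)\|\beta_i\|\le\|a_F\|+o(\sqrt m).$$
However, $\|a_F\|^2\le|F|^{1/2}\|a\|_4^2\le Cm/\sqrt{\log M}$, with $C$ independent of $M$. This is a contradiction for large $M$. ∎

## 7 Checking the conditions of Theorem 3

**Example 13.** Let $\varphi$ be tanh, the sigmoid, erf or $t/\sqrt{1+t^2}$. Then $\varphi'$ is even, positive and strictly decreasing on $[0,\infty)$. The function $\varphi''$ is odd, and its only zero is a simple zero at the origin. Each nonempty level set of $\varphi'$ has the form $\{\pm t_0\}$, and on it $\varphi''(t)$ is a multiple of $t$. So $\varphi$ is admissible. The sine is admissible because $\varphi''=-\varphi$ and $\varphi'''=-\cos$. Softplus is admissible because $\varphi>0$ and $\varphi''>0$.

**Example 14.** For GELU, $\varphi''(t)$ is a positive function times $2-t^2$. For Swish, it is a positive function times $2-t\tanh(t/2)$. In both cases $\varphi''$ has two simple zeros. The slope $\varphi'$ decreases from $0$, increases to a value above $1$, and then decreases to $1$. Each level set therefore has at most two points, and $\varphi''$ is affine on it. The slope vanishes only once, at a negative point, where $\varphi\ne0$. Both activations are thus admissible if there is a bias.

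**Example 15** (Feedback and curvature are both needed). Freeze $W=0$ and take $\varphi=\tanh$, $d=2$ and $n=6$. We follow the copying construction of Fukumizu and Amari (2000).

Write $x=\sqrt2(\cos\alpha,\sin\alpha)$, $u=(1,0)$ and $\zeta=\tanh(u^\top x)$. As a meromorphic function of $\alpha$, $\zeta$ has infinitely many poles modulo $2\pi$. So it satisfies no nontrivial polynomial equation whose coefficients are trigonometric polynomials. It follows that $\zeta$, the two entries of $(1-\zeta^2)x$, and the three distinct entries of $\zeta(1-\zeta^2)xx^\top$ are linearly independent functions.

For almost every choice of six inputs, we can therefore find $r\neq0$ such that $\psi(w)=\sum_ir_i\tanh(w^\top x_i)$ satisfies
$$\psi(u)=0,\qquad\nabla\psi(u)=0,\qquad\nabla^2\psi(u)\prec0 .$$
After scaling $r$ down, $(a,u)=(1,u)$ is a nondegenerate minimum of the one-neuron loss for $y=\tanh(X^\top u)+r$. By the implicit function theorem, all these properties persist, with $a>0$, on an open set of labels.

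Now take $m$ copies of this neuron, each with output weight $a/m$. At nearby parameters $(a_j',u_j')$ the loss changes by at least $-\sum_ja_j'\psi(u_j')\ge0$. This is a spurious local minimum at every width.

For ReLU, let the inputs lie in an open half-space, and choose $U$ so that all entries of $UX$ are negative. Then $T=0$ in a neighbourhood, even when $W$ is trained. This is a spurious local minimum for every $y\ne0$.

## 8 A perturbed gradient algorithm

Fix a radius $\varrho>0$, which may be arbitrarily small.

- **Initialize:** choose any $\theta(0)\in\Theta$.
- **Step 1:** draw a point uniformly from the ball of radius $\varrho$ around the current point. Move there if it lies in $\Theta$ and has smaller loss.
- **Step 2:** take one gradient step (2), and return to Step 1.

Let $\theta(\tau)$ be the point reached after $\tau$ rounds. For small $\varrho$, this algorithm never leaves the minima of Example 15. For a DEQ with an admissible activation, there is no such trap.

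**Theorem 16.** *Assume the hypotheses of Theorem 3. For almost every $y$ and every compact $\mathcal C\subset\Theta$, there is $\eta_0>0$ such that the following holds for all $\eta<\eta_0$, all $\varrho>0$ and all $\theta(0)$. Almost surely, either the algorithm leaves $\mathcal C$, or $\Phi(\theta(\tau))\to0$ at an eventually linear rate.*

The proof is in Appendix F.

## 9 Conclusion

For a broad class of smooth activations, the recurrent weights of a wide DEQ remove the spurious local minima that feedforward networks have at every width. Gaussian recurrent weights also give a strict saddle property in a region where the Gram matrix of the equilibrium may be singular.

Our convergence statements assume that the iterates stay in a compact well-posed set, and they do not bound the time before the linear rate begins. The width in Theorem 4(b) is not explicit. It remains open whether Theorem 3 holds for all labels without quadratic independence, and whether width $O(n)$ always suffices.

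## A Proofs of Lemmas 6 and 7

*Lemma 6.* Since $v^\top T=0$, the matrix $T$ still solves (1), and $h_i$ and $\hat y$ are unchanged. The equation for $\tilde\beta_i$ is
$$(I-W^\top D_i)\tilde\beta_i=a+(s+w^\top\tilde\delta_i)\,v .$$
So $\tilde\beta_i=\beta_i+c_i\gamma_i$, where $c_i=s+w^\top(\delta_i+c_ig_i)$. Solving for $c_i$ gives (5). The last claim follows from
$$(I-WD_i-wv^\top D_i)S_i\xi=\xi-w\,g_i^\top\xi .\qquad∎$$

*Lemma 7.* Let $t(\alpha)$ solve $t=\varphi(h)$ with $h=Wt+Ux_i+\alpha\xi$. At $\alpha=0$,
$$h'=z_i,\qquad a^\top t'=\delta_i^\top\xi=0,\qquad(I-D_iW)t''=\varphi''(h_i)z_i^2 .$$
Hence $a^\top t''=q_i^{(2)}$. If $\varphi''(h_i)z_i=0$, then $t''=h''=0$ and $(I-D_iW)t'''=\varphi'''(h_i)z_i^3$. In that case $a^\top t'''=q_i^{(3)}$.

The equilibrium for $A+\epsilon\xi\omega^\top$ is $t(\alpha)$ with $\alpha=\epsilon\,\omega^\top p_i(\epsilon)=\epsilon u_i+O(\epsilon^2)$. Both expansions follow. ∎

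## B Proof of Proposition 9

Write $W=W(0)$ and $\mathcal E=\{L\|W\|_2\le\kappa\}$. We use two standard facts (Vershynin, 2018). First, $\mathbb P(\|W\|_2>2\sigma+t)\le2e^{-cmt^2}$. Second, a $1$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-ct^2}$.

Fix $D,D'$, and write $R=R_0(D)$ and $R'=R_0(D')$. Put
$$F=\langle R,R'\rangle,\qquad G=\langle D,R'\rangle,\qquad x=\langle D,D'\rangle .$$
On $\mathcal E$, the functions $F$ and $G$ are bounded and $Cm^{-1/2}$-Lipschitz in the Frobenius norm. Apply Gaussian concentration to Lipschitz extensions of them. We obtain numbers $\bar F,\bar G$ such that
$$\mathbb P\big(\mathcal E\cap\{|F-\bar F|+|G-\bar G|>t\}\big)\le4e^{-cm^2t^2}.\tag{13}$$

The identity $R=D+DWR$, and the same identity for $R'$, give
$$G-x=\frac1m\sum_{j,l}W_{jl}(R'DD')_{lj},\qquad F-G=\frac1m\sum_{j,l}W_{jl}(DR'R^\top)_{jl}.$$
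Multiply both equations by a Lipschitz cutoff that is supported in $\mathcal E$ and equals one when $L\|W\|_2\le(\kappa+2\sigma L)/2$. Then integrate by parts, using $\mathbb E[W_{jl}Y]=\frac{\sigma^2}m\mathbb E[\partial_{jl}Y]$. Terms containing a derivative of the cutoff are exponentially small. Since $\partial_{jl}R=Re_je_l^\top R$, on $\mathcal E$ we have
$$\sum_{j,l}\partial_{jl}(R'DD')_{lj}=\sum_{j,l}R'_{lj}(R'DD')_{lj}=O(m),$$
$$\sum_{j,l}\partial_{jl}(DR'R^\top)_{jl}=m^2GF+\sum_{j,l}(DR'R^\top)_{jl}R_{lj}=m^2GF+O(m).$$
With (13), this gives
$$\bar G=x+O(1/m),\qquad\bar F=\bar G+\sigma^2\bar G\bar F+O(1/m).$$
Since $\sigma^2|x|<1/4$, we conclude that $\bar F=x/(1-\sigma^2x)+O(1/m)$.

Finally, apply (13) with $t=m^{-1/3}$ to all pairs $(D,D')$ in a $1/m$-net for the operator norm. There are $\exp(O(m\log m))$ pairs, and each fails with probability at most $4\exp(-cm^{4/3})$. On $\mathcal E$, both $F$ and $x/(1-\sigma^2x)$ are $C$-Lipschitz in $(D,D')$. This extends the bound to all pairs. ∎

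## C Proof of Lemma 10

Put $d_0=0$ and $d_i=D_i/L$, so that $|d_i|\le1$. Consider the vectors $f_i=(1,d_i)$ for $0\le i\le n$. They satisfy $1\le|f_i|^2\le2$ and
$$|f_i|^2|f_{i'}|^2-\langle f_i,f_{i'}\rangle^2\ge|d_i-d_{i'}|^2\ge\varepsilon^2\qquad(i\ne i').$$
So the squared cosine between any two of them is at most $1-\varepsilon^2/4$.

Let $k=\lceil8\varepsilon^{-2}\log(2n)\rceil$. After normalization to unit diagonal, the matrix $[\langle f_i,f_{i'}\rangle^k]$ has off-diagonal entries at most $1/(2n)$ in absolute value. Since $|f_i|\ge1$, it follows that $[\langle f_i,f_{i'}\rangle^k]\succeq\frac12I$.

Given $c\in\mathbb R^n$, put $c_0=-\sum_{i\geq1}c_i$ and expand $(1+\langle d_i,d_{i'}\rangle)^k$. The constant term contributes zero, so
$$\frac12\|c\|^2\le\sum_{l=1}^k\binom kl\sum_{i,i'\ge1}c_ic_{i'}\langle d_i,d_{i'}\rangle^l .$$
Each inner sum is nonnegative. Also $\sigma^2K_{ii'}=\sum_{l\ge1}(\sigma L)^{2l}\langle d_i,d_{i'}\rangle^l$. The right side is therefore at most $\sigma^2(1+(\sigma L)^{-2})^k\,c^\top Kc$, which proves the lemma. ∎

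## D Proof of Proposition 11

We use one observation throughout. If $r\in\mathcal R(\theta)$, then the point $\tilde\theta$ of Lemma 6 is also a local minimum with residual $r$, for all sufficiently small $(s,w)$.

**Step 1: the poles split the samples into classes.** Call $i,i'\in I$ equivalent if $R_i^\top v=R_{i'}^\top v$ for all $v\in N$. A class is *null* if $R_i^\top$ vanishes on $N$ for its members. There is at most one null class.

For every $v\in N$, the vectors $g_i$ and $\gamma_i=v+W^\top g_i$ depend only on the class $J$ of $i$. We denote them by $g_J$ and $\gamma_J$. By avoiding finitely many proper subspaces of $N$, choose $v$ so that the $g_J$ are distinct, and nonzero for non-null $J$.

Let $r\in\mathcal R(\theta)$ and $u\in\mathcal V$. Stationarity at $\theta$ and at $\tilde\theta$, together with (4) and (5), gives
$$\sum_J\frac{g_J}{1-g_J^\top w}\sum_{i\in J}r_i(s+\delta_i^\top w)u_i=0 .$$
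This is an identity of rational functions of $(s,w)$. For non-null $J$, the hyperplanes $\{g_J^\top w=1\}$ are distinct. So each inner sum vanishes on its own hyperplane. That sum is linear in $(s,w)$ and the hyperplane misses the origin, so it vanishes identically. Thus
$$\mathbf 1_J\mathcal M\subset\mathcal K\quad(J\text{ non-null}),\qquad\qquad\mathbf 1_J\mathcal L\subset\mathcal K\quad(J\text{ null}).\tag{14}$$
The second inclusion follows from the first by subtraction, since $\mathcal L\subset\mathcal K\cap\mathcal M$ and $e_i\in\mathcal K$ for $i\notin I$.

For non-null $J$, (14) gives $\sum_{i\in J}r_ix_i=0$ for all $r\in\mathcal R(\theta)$. Some such $r$ is nonzero on $J$, so $|J|\ge\nu+1$. The number $\ell$ of classes therefore satisfies
$$\ell\le1+n/(\nu+1).\tag{15}$$

**Step 2: directions that respond identically within each class.** For non-null $J$, let $E_J$ be the set of neurons $j$ such that $\varphi'(h_{ij})$ is not constant over $i\in J$. For null $J$, let $E_J$ be the set of $j$ such that $\varphi'(h_{ij})\neq0$ for some $i\in J$.

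For every $v\in N$ and $i\in J$ we have $D_i\gamma_J=g_J$. Hence $\gamma_J$ vanishes on $E_J$. As $v$ varies, $\gamma_J$ fills a subspace of codimension at most $n$. So $|E_J|\le n$.

Let $S_J$ be the matrix $S_i$ of a fixed representative of $J$, and define
$$\Xi=\{\xi:\ \delta_i^\top\xi=0\text{ for all }i\le n,\ \ S_J\xi\text{ vanishes on }E_J\text{ for all }J\}.$$
Its codimension is at most $n+\ell n$. For $\xi\in\Xi$, put $z_J=S_J\xi$. The vector $D_iz_J$ is the same for all $i\in J$. Hence $z_i=S_i\xi=z_J$ for all $i\in J$.

Call $(v,\xi)\in N\times\Xi$ *compatible* if $v^\top R_i\xi=0$ for all $i\le n$. For such a pair, Lemma 6 shows that $\tilde\delta_i^\top\xi=0$ and that the $z_i$ are unchanged. So Lemma 7 applies at $\tilde\theta$, with coefficients
$$\tilde q^{(k)}=q^{(k)}+c\,\chi^{(k)},\qquad\chi_i^{(k)}=\sum_j\gamma_{ij}\varphi^{(k)}(h_{ij})z_{ij}^k .\tag{16}$$
By (5), the derivative of the vector $c$ with respect to $(s,w)$ at zero has range $\mathcal B$.

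**Step 3: second order.** Fix a compatible pair. We claim that $\tilde q^{(2)}\in\mathcal K$. On a class $J$,
$$\tilde q^{(2)}_i=\sum_{j\notin E_J}z_{Jj}^2\,\tilde\beta_{ij}\,\varphi''(h_{ij}).$$
Both $\gamma_i$ and the denominator in (5) are constant on $J$. So $i\mapsto\tilde\beta_{ij}$ agrees on $J$ with an element of $\mathcal B$.

For $j\notin E_J$, the numbers $h_{ij}$ with $i\in J$ lie in one level set of $\varphi'$. By Definition 1, $i\mapsto\varphi''(h_{ij})$ agrees on $J$ with an element of $\mathcal V$. If $J$ is null, the level is zero and this element can be taken in $\mathcal T$. The claim now follows from (14) and $\mathcal B\mathcal T\subset\mathcal L$.

Let $r\in\mathcal R(\theta)$. By Lemma 7 and local minimality of $\tilde\theta$, the quadratic form
$$Q(u)=\sum_ir_i\tilde q_i^{(2)}u_i^2$$
is nonpositive on $\mathcal V$. Since $\|x_i\|^2=d$, the sum of $Q$ over the rows of $X$ is $d\,r^\top\tilde q^{(2)}=0$. So every row of $X$ lies in the kernel of this semidefinite form. That is, $r\perp\tilde q^{(2)}\mathcal X\mathcal V$.

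Differentiating in $(s,w)$ at zero and using (16), we get
$$\chi^{(2)}\mathcal X\mathcal M\subset\mathcal K .$$
If some compatible pair has $\chi^{(2)}_i\ne0$ for some $i\in I$, the proposition holds with $k=2$. From now on, assume that there is no such pair.

**Step 4: a dimension count.** We prove the following claim.

*Let $J$ be a class, $k\in\{2,3\}$, $b\in\mathbb R^m$, and let $\Xi'\subset\Xi$ be a subspace. Suppose that the map $\xi\mapsto z_J|_{\operatorname{supp}b}$ has rank greater than $3n$ on $\Xi'$. Then some compatible pair with $\xi\in\Xi'$ satisfies $\sum_jb_j\gamma_{Jj}z_{Jj}^k\ne0$.*

Choose $F\subset\operatorname{supp}b$ with $|F|>3n$ such that $\xi\mapsto z_J|_F$ maps $\Xi'$ onto $\mathbb R^F$. The vectors $\gamma_J$ supported in $F$ form a space of dimension greater than $2n$. So we can fix $v\in N$ such that $\gamma_J$ has support $F'\subset F$ with $|F'|>2n$.

Compatibility imposes at most $n$ linear conditions on $\xi$. Hence $z_J|_{F'}$ ranges over a subspace $Y\subset\mathbb R^{F'}$ with
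$$\dim Y\ge|F'|-n>|F'|/2 .$$
Our sum is a diagonal form on $\mathbb R^{F'}$ with nonzero coefficients. A nondegenerate quadratic form cannot vanish on a subspace of more than half the dimension. This settles $k=2$.

Suppose that the cubic form vanished on $Y$. Then so would its trilinear form. Fix one argument to be a vector of $Y$ with maximal support $F''$. This gives a nondegenerate quadratic form on $\mathbb R^{F''}\supset Y$ that vanishes on $Y$, which is again impossible. The claim is proved.

**Step 5: third order.** For each class $J$, choose a linear combination $b$ of the vectors $\varphi''(h_i)$, $i\in J$, whose support is the union of their supports. By the assumption at the end of Step 3, $\sum_jb_j\gamma_{Jj}z_{Jj}^2=0$ for all compatible pairs. By Step 4, the map $\xi\mapsto z_J|_{\operatorname{supp}b}$ has rank at most $3n$ on $\Xi$. Hence the subspace
$$\Xi'=\{\xi\in\Xi:\ \varphi''(h_i)z_i=0\text{ for all }i\in I\}$$
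has dimension at least $m-n-4\ell n$. By (3) and (15), this exceeds $3n$.

Fix $i\in I$. For $\xi\in\Xi'$, the vector $z_i$ is supported on neurons with $\varphi''(h_{ij})=0$. At these neurons $\varphi'''(h_{ij})\ne0$, by Definition 1. Since $S_i$ is injective, Step 4 applies with $b=\varphi'''(h_i)$ and $k=3$. It gives a compatible pair with $\xi\in\Xi'$ and $\chi^{(3)}_i\ne0$.

Let $r\in\mathcal R(\theta)$, and apply Lemma 7 at $\tilde\theta$ with this pair. All predictions change by $O(\epsilon^2)$, and $r$ is supported on $I$. So the loss changes by
$$-\frac{\epsilon^3}6\sum_{i'\in I}r_{i'}\tilde q^{(3)}_{i'}u_{i'}^3+O(\epsilon^4).$$
Local minimality forces the cubic coefficient to vanish for every $u\in\mathcal V$. By polarization, $r\perp\tilde q^{(3)}\mathcal V^3$. Differentiating in $(s,w)$ at zero gives $\chi^{(3)}\mathcal B\mathcal V^3\subset\mathcal K$. Since $\mathcal X^2\mathcal M\subset\mathcal B\mathcal V^3$, the proposition holds with $k=3$. ∎

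## E Proof of Lemma 12

We use induction on the dimension of the manifold. Dimension zero is trivial. By taking a countable cover, it suffices to work in one connected chart.

Let $k$ be the maximal rank of $df$ in this chart. Let $g$ be a $k\times k$ minor that is not identically zero, with $g=1$ if $k=0$. By the constant rank theorem, $\{g\ne0\}$ is covered by countably many product charts $(\alpha,\alpha')$ in which $f$ depends only on $\alpha$ and is an immersion in $\alpha$. In each of these charts, take the slices on which $\alpha'$ is a fixed rational vector. Every point of the chart is a limit of points on these slices with the same value of $f$.

Since $g$ is analytic and not identically zero, it vanishes to finite order at each of its zeros. So $\{g=0\}$ is covered by the countably many analytic hypersurfaces $\{\partial^\iota g=0,\ \nabla\partial^\iota g\ne0\}$, where $\iota$ is a multi-index. Apply the induction hypothesis to each of them. ∎

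## F Proofs of Theorems 5 and 16

A linear change of variables reduces (2) to $\Lambda=I$. It preserves null sets, local minima and strict saddles. Multiply $\Phi$ by a smooth cutoff that has compact support in $\Theta$ and equals one near $\mathcal C$. This does not change the steps taken from points of $\mathcal C$. Let $1/\eta_0$ bound the Hessian norm of the resulting function. For $\eta<\eta_0$, a gradient step within $\mathcal C$ decreases the loss by at least $\frac\eta2\|\nabla\Phi\|^2$.

By Sard's theorem, almost every $y$ is a regular value of $\hat y$, for all widths at once. For such $y$, the Jacobian of $\hat y$ is surjective on the compact set $\mathcal C\cap\{\Phi=0\}$. Hence there is $\lambda>0$ such that $\|\nabla\Phi\|^2\ge2\lambda\Phi$ at all points of $\mathcal C$ with small enough loss. A gradient step within $\mathcal C$ from such a point multiplies the loss by at most $1-\eta\lambda$. In both theorems, the linear rate therefore follows once the loss tends to zero.

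*Theorem 5.* We use two known facts about gradient descent on a $C^2$ function whose Hessian norm is at most $1/\eta_0$, with step size $\eta<\eta_0$.

1. If the iterates have a cluster point near which the function is analytic, they converge to that point, and it is critical (Absil et al., 2005; Attouch et al., 2013).
2. The initial points from which the iterates converge to a strict saddle form a null set (Lee et al., 2019).

The first fact gives the limit $\theta_\infty$. Since $\theta(0)$ has a density, the second shows that $\theta_\infty$ is almost surely not a strict saddle. On the event of Theorem 4, $\theta_\infty\in\Theta_0$ then implies $\Phi(\theta_\infty)=0$. ∎

*Theorem 16.* Take $y$ also outside the null set of Theorem 3. Let $G(\theta)$ be the expected decrease of the loss in Step 1 from $\theta$. By Fatou's lemma, $G$ is lower semicontinuous. By Theorem 3, it is positive wherever $\Phi>0$. So it has a positive lower bound on $\mathcal C\cap\{\Phi\ge\alpha\}$ for each $\alpha>0$.

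Stop the algorithm when it first leaves $\mathcal C$. Until then, neither step increases the loss. So the expectation of $\sum_\tau G(\theta(\tau))$, summed before the stopping time, is at most $\Phi(\theta(0))$. On the event that the algorithm stays in $\mathcal C$, it follows almost surely that $G(\theta(\tau))\to0$, and hence that $\Phi(\theta(\tau))\to0$. ∎
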